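# A Short Convergence Proof for a Family of Operator Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Dong and Fischer for Douglas–Peaceman–Rachford–Varga methods with variable scaling is given a short, self-contained proof. The setting is a solvable inclusion with two maximal monotone operators in a Hilbert space, and scaling parameters whose relative changes are summable. One identity yields both the descent estimate and the fact that weak cluster points are solutions. The sum of the operators need not be maximal. The original assertion on strong convergence turns out to be false when only the second operator is strongly monotone and the relaxation parameters $\gamma_k\le 2$ satisfy $\sum(2-\gamma_k)<\infty$. It is proved in all other cases.

*Key words:* Operator splitting, maximal monotone operator, variable scaling, weak convergence, strong convergence
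*2020 MSC:* 47H05, 47J25, 65K05

---

## 1. Introduction

Let $H$ be a real Hilbert space and let $A,B:H\rightrightarrows H$ be maximal monotone. We are concerned with the problem

$$0\in A(x)+B(x). \tag{1}$$

The Douglas–Peaceman–Rachford–Varga (DPRV) methods treat $A$ and $B$ in separate steps. They depend on scaling parameters $\mu_k$ and relaxation parameters $\gamma_k$. The choices $\gamma_k=1$ (Douglas–Rachford) and $\gamma_k=2$ (Peaceman–Rachford) were analyzed for fixed scaling by Lions and Mercier [10]. He, Liao and Wang [9] let the scaling vary for variational inequalities. Dong and Fischer [6, Theorem 1] extended this to (1), and their theorem is our subject. Its proof rests on four lemmas. Two concern real sequences, one is a descent estimate, and one is a closedness result taken from [7] that requires $A+B$ to be maximal if $H$ has infinite dimension.

Other proofs are available for $\gamma_k=1$. For fixed scaling, Svaiter [17] removed the assumption on $A+B$. His simplified proof [18] quotes Opial's lemma and a closedness result of Bauschke [2]. The proof of Bauschke and Moursi [3, Section 6] starts from the convergence theorem for firmly nonexpansive maps. For variable scaling, Lorenz and Tran-Dinh [11] combine a lemma on real sequences, a quoted closedness result and quasi-Fejér convergence. Atenas, Bauschke, Dao and Tam [1] develop fixed-point relocators and a parametric demiclosedness principle.

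The proof below handles variable scaling and relaxation together and quotes none of these results. It rests on one identity that holds at every point of $H\times H$. At a solution, the identity gives a telescoping inequality. At a weak cluster point, it shows that the products of weakly convergent sequences cancel, so that the definition of maximality applies directly. Once the iterates exist, the only tool from functional analysis is that bounded sequences have weakly convergent subsequences.

What is new is this reduction, not the individual devices. The error measure and its one-step estimate follow [6]. The set $S$ and the functions $g_k$ below are, up to sign, the extended solution set and the separators of Eckstein and Svaiter [7]. The identity appears in [3, Lemma 2.1], and cluster points are tested against both graphs at once in [3, Proposition 6.1]. Product weights are familiar from Robbins and Siegmund [15], and the uniqueness argument goes back to Opial [14].

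One correction is necessary. Part (b) of [6, Theorem 1] asserts strong convergence of the iterates whenever one operator is strongly monotone and $0<\bar\gamma\le\gamma_k\le2$. This can fail if that operator is $B$. Section 4 proves everything that the argument in [6] establishes and gives a counterexample to the printed statement. Section 5, which Section 4 does not use, determines exactly for which parameters the printed statement is true.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 1.** Let $\alpha\ge0$. An operator $T:H\rightrightarrows H$ is *$\alpha$-monotone* if $\langle x-u,a-v\rangle\ge\alpha\|x-u\|^2$ for all $(x,a),(u,v)\in\operatorname{graph}T$. It is *maximal monotone* if it is $0$-monotone and for each $(x,a)\notin\operatorname{graph}T$ there is $(u,v)\in\operatorname{graph}T$ with $\langle x-u,a-v\rangle<0$.

Throughout, $A$ and $B$ are maximal monotone, $A$ is $\alpha$-monotone and $B$ is $\beta$-monotone with $\alpha,\beta\ge0$. We put $m:=\min\{\alpha,\beta\}$ and

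$$S:=\{(x,a)\in H\times H \mid a\in A(x),\ -a\in B(x)\}.$$

The solutions of (1) are the first components of the points of $S$.

Two elementary facts will be used. First, for $(x,a),(u,v)\in\operatorname{graph}A$ and $t>0$, all three terms on the right of

$$\|x-u+t(a-v)\|^2=\|x-u\|^2+2t\langle x-u,a-v\rangle+t^2\|a-v\|^2 \tag{2}$$

are nonnegative. Second, for all $X,Y\in H$,

$$\alpha\|X\|^2+\beta\|Y\|^2\ge\tfrac m2\|X-Y\|^2. \tag{3}$$

**Lemma 1.** *If $X,Y,U,V,d\in H$ satisfy $d=X-Y=U+V$, then*

$$\langle X,U\rangle+\langle Y,V\rangle=\langle d,\,X+U-d\rangle.$$

*Proof.* The left side equals $\langle X,U\rangle+\langle Y,d-U\rangle=\langle d,U+Y\rangle$, and $Y=X-d$. □

## 3. The DPRV family with variable scaling

The method of [6] reads as follows.

**Variable Scaling DPRV Algorithm**

**Step 0.** Start with $(x^0,a^0)\in\operatorname{graph}A$, $\mu_0>0$ and $k=0$.

**Step 1.** Find $(y^k,b^k)\in\operatorname{graph}B$ with

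$$y^k+\mu_kb^k=x^k-\mu_ka^k. \tag{4}$$

**Step 2.** For some $\gamma_k>0$, find $(x^{k+1},a^{k+1})\in\operatorname{graph}A$ with

$$x^{k+1}+\mu_ka^{k+1}=x^k+\mu_ka^k-\gamma_k(x^k-y^k). \tag{5}$$

**Step 3.** For some $\tau_k\in[0,1)$, take $\mu_{k+1}$ with $|\mu_{k+1}/\mu_k-1|\le\tau_k$. Increase $k$ by one and return to Step 1.

**Remark 1.** The iterates exist by Minty's theorem [12], which says that $I+\mu T$ is onto if $T$ is maximal monotone and $\mu>0$. As in the proofs of [6], the element $a^{k+1}$ found in Step 2 is the one used in the next Step 1. If $x^k=y^k$, then $x^k$ solves (1) by (4). The algorithm in [6] stops there, but our arguments need no stopping test.

**Remark 2.** Let $\{\tau_k\}$ be summable. Then $|\ln(\mu_{k+1}/\mu_k)|\le2\tau_k$ for large $k$, and $\ln(1+\tau_k)\le\tau_k$. Hence

$$\mu_k\to\mu\in(0,\infty)\qquad\text{and}\qquad 1\le w_k:=\prod_{i\ge k}(1+\tau_i)^2\to1. \tag{6}$$

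## 4. Convergence

Put $c_k:=\gamma_k(2-\gamma_k+\mu_km)$ and $d^k:=x^k-y^k$. By (4), we also have $d^k=\mu_k(a^k+b^k)$. For an arbitrary point $p=(x,a)\in H\times H$ define

$$\begin{aligned}
e^k(p)&:=x^k-x+\mu_k(a^k-a),\\
g_k(p)&:=\langle x^k-x,\,a^k-a\rangle+\langle y^k-x,\,b^k+a\rangle.
\end{aligned}$$

Lemma 1 with $X=x^k-x$, $Y=y^k-x$, $U=\mu_k(a^k-a)$ and $V=\mu_k(b^k+a)$ gives the basic identity

$$\mu_k\,g_k(p)=\langle d^k,\,e^k(p)-d^k\rangle\qquad\text{for all }p\in H\times H. \tag{7}$$

**Lemma 2.** *Let $\{\tau_k\}$ be summable, let $p=(x,a)\in S$, and put $D_k(p):=\gamma_k(2-\gamma_k)\|d^k\|^2+2\gamma_k\mu_kg_k(p)$. Then, for all $k$,*

$$g_k(p)\ge\alpha\|x^k-x\|^2+\beta\|y^k-x\|^2,\qquad D_k(p)\ge c_k\|d^k\|^2, \tag{8}$$

$$w_{k+1}\|e^{k+1}(p)\|^2\le w_k\|e^k(p)\|^2-w_kD_k(p). \tag{9}$$

*Proof.* The first inequality in (8) holds by Definition 1, and the second then follows from (3).

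By (5), $x^{k+1}-x+\mu_k(a^{k+1}-a)=e^k(p)-\gamma_kd^k$. Expand the squared norm of the left side as in (2). Replacing $\mu_k$ by $\mu_{k+1}$ multiplies each term by at most $(1+\tau_k)^2$. Therefore

$$\|e^{k+1}(p)\|^2\le(1+\tau_k)^2\|e^k(p)-\gamma_kd^k\|^2=(1+\tau_k)^2\big(\|e^k(p)\|^2-D_k(p)\big),$$

where the equality comes from (7). Multiplying by $w_{k+1}$ gives (9). □

**Theorem 1.** *Let $A$ and $B$ be as in Section 2, let (1) have a solution, and let $\{\tau_k\}$ be summable.*

(a) *If*

$$\liminf_{k\to\infty}\gamma_k\big(2-\gamma_k+\mu_k\min\{\alpha,\beta\}\big)>0, \tag{10}$$

*then $x^k-y^k\to0$ and $\{(x^k,a^k)\}$ converges weakly to a point of $S$. In particular, $\{x^k\}$ converges weakly to a solution of (1).*

(b) *If $0<\bar\gamma\le\gamma_k\le2$ for all $k$ and $\alpha+\beta>0$, then (1) has exactly one solution $x^*$. If $\alpha>0$, then $x^k\to x^*$. If $\beta>0$, then $y^k\to x^*$, and also $x^k\to x^*$ provided that (10) holds.*

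*Proof.* In both parts, $c_k\ge0$ for large $k$. By Lemma 2, the nonnegative sequence $\{w_k\|e^k(p)\|^2\}$ is then eventually nonincreasing for $p\in S$. In view of (6) and (9),

$$\ell(p):=\lim_{k\to\infty}\|e^k(p)\|^2\ \text{ exists}\quad\text{and}\quad D_k(p)\to0\qquad\text{for all }p\in S. \tag{11}$$

(a) Since $S\neq\emptyset$, we obtain $d^k\to0$ from (8), (10) and (11). By (2), (6) and (11), the sequence $\{(x^k,a^k)\}$ is bounded. Let $p=(x,a)$ be any weak cluster point, and take all limits along a subsequence that converges weakly to $p$. Then

$$y^k=x^k-d^k\rightharpoonup x,\qquad b^k=\mu_k^{-1}d^k-a^k\rightharpoonup-a,\qquad e^k(p)\rightharpoonup0,$$

and (7) yields $g_k(p)\to0$. For $(u,v)\in\operatorname{graph}A$ and $(u',v')\in\operatorname{graph}B$, expansion around $(x,a)$ and $(x,-a)$ gives

$$\begin{aligned}
0&\le\langle x^k-u,\,a^k-v\rangle+\langle y^k-u',\,b^k-v'\rangle\\
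&=g_k(p)+\langle x-u,\,a-v\rangle+\langle x-u',\,-a-v'\rangle+o(1),
\end{aligned}$$

because each mixed term pairs a fixed vector with a weakly null sequence. Hence

$$\langle x-u,\,a-v\rangle+\langle x-u',\,-a-v'\rangle\ge0.$$

The first term can be made zero if $(x,a)\in\operatorname{graph}A$, and negative otherwise by maximality. Independently, the same holds for the second term with $(x,-a)$ and $B$. Thus both points lie in their graphs, that is, $p\in S$.

Let $p'=(x',a')$ be any other weak cluster point, so that $p'\in S$ as well. We have $e^k(p')-e^k(p)\to h:=x-x'+\mu(a-a')$. Since $e^k(p)\rightharpoonup0$ along our subsequence,

$$\ell(p')=\ell(p)+\|h\|^2.$$

By symmetry, also $\ell(p)=\ell(p')+\|h\|^2$. So $h=0$, and (2) gives $p=p'$. A bounded sequence with only one weak cluster point converges weakly.

(b) Let $x^*$ be any solution and take $p=(x^*,a^*)\in S$. Now $D_k(p)\ge2\bar\gamma\mu_kg_k(p)\ge0$, so $g_k(p)\to0$ by (6) and (11). By (8), $x^k\to x^*$ if $\alpha>0$, and $y^k\to x^*$ if $\beta>0$. Either limit shows that $x^*$ is unique. The last assertion follows from $x^k-y^k\to0$ in (a). □

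**Remark 3.** Part (a) contains [6, Theorem 1(a)], where $A+B$ is assumed to be maximal monotone in addition.

**Remark 4.** In [6, Theorem 1(b)], $x^k\to x^*$ is claimed for $\alpha=0<\beta$ even without (10). The proof given there uses $x^k-y^k\to0$, which was obtained only under (10), and the claim is false.

Take $H=\mathbb R$, $A=0$ and $\operatorname{graph}B=\{0\}\times\mathbb R$. Both operators are maximal monotone, $B$ is $\beta$-monotone for every $\beta$, and $x^*=0$. For $x^0=1$ and $\gamma_k=2$, we get $y^k=0$ and $x^k=(-1)^k$. This pair of operators is a standard test case, see for example [13, Section 4.2].

## 5. Convergence rate

It remains to decide when $x^k\to x^*$ holds if $\alpha=0<\beta$ and (10) fails. A rate for the residual $x^k-y^k$ settles this. For fixed scaling, the divergence condition below and rates of this kind are known, see [4, Theorem 6.2] and [5]. The comparison of two scalings in the proof is of the type used for projections in [8].

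**Theorem 2.** *Let $A$ and $B$ be as in Section 2, let (1) have a solution, and let $\{\tau_k\}$ be summable. If $c_k\ge0$ for all $k$, then*

$$\|x^k-y^k\|^2\sum_{i=0}^kc_i\le w_0\|e^0(p)\|^2\qquad\text{for all }p\in S\text{ and all }k. \tag{12}$$

*If, moreover, $\sum c_k=\infty$, then $\{(x^k,a^k)\}$ converges weakly to a point of $S$, and the convergence of $\{x^k\}$ is strong when $\alpha+\beta>0$.*

*Proof.* We first show that

$$\|d^{k+1}\|\le(1+\tau_k)\|d^k\|. \tag{13}$$

By Remark 1, there is $(\tilde y,\tilde b)\in\operatorname{graph}B$ with $\tilde d:=x^{k+1}-\tilde y=\mu_k(a^{k+1}+\tilde b)$. Put $h:=\tilde d-d^k$ and

$$X=x^{k+1}-x^k,\quad Y=\tilde y-y^k,\quad U=\mu_k(a^{k+1}-a^k),\quad V=\mu_k(\tilde b-b^k).$$

Then $X-Y=U+V=h$ and $X+U=-\gamma_kd^k$. Lemma 1, Definition 1 and (3) give $\frac12\mu_km\|h\|^2\le-\gamma_k\langle h,d^k\rangle-\|h\|^2$. Consequently,

$$\gamma_k\big(\|\tilde d\|^2-\|d^k\|^2\big)=2\gamma_k\langle h,d^k\rangle+\gamma_k\|h\|^2\le-(2-\gamma_k+\mu_km)\|h\|^2\le0.$$

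With $t:=\mu_{k+1}/\mu_k$, the monotonicity of $B$ and the Cauchy–Schwarz inequality yield

$$\begin{aligned}
0\ge\mu_{k+1}\langle\tilde y-y^{k+1},\,b^{k+1}-\tilde b\rangle&=\langle d^{k+1}-\tilde d,\,d^{k+1}-t\tilde d\rangle\\
&\ge\big(\|d^{k+1}\|-\|\tilde d\|\big)\big(\|d^{k+1}\|-t\|\tilde d\|\big).
\end{aligned}$$

Thus $\|d^{k+1}\|\le\max\{1,t\}\|\tilde d\|$, and (13) follows.

By (13), the sequence $\{w_k\|d^k\|^2\}$ is nonincreasing. Using (8) and summing (9), we get

$$w_k\|d^k\|^2\sum_{i=0}^kc_i\le\sum_{i=0}^kw_ic_i\|d^i\|^2\le\sum_{i=0}^kw_iD_i(p)\le w_0\|e^0(p)\|^2.$$

As $w_k\ge1$, this proves (12).

If $\sum c_k=\infty$, then $d^k\to0$. The proof of Theorem 1(a) used (10) only to obtain this and $c_k\ge0$ for large $k$. Hence $(x^k,a^k)\rightharpoonup p=(x,a)\in S$, and $g_k(p)\to0$ by (7). If $\alpha+\beta>0$, then (8) shows that $x^k\to x$ or $y^k\to x$. Since $d^k\to0$, both hold. □

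**Remark 5.** Let $\alpha=0<\beta$ and $0<\bar\gamma\le\gamma_k\le2$. Theorem 2 gives $x^k\to x^*$ whenever $\sum(2-\gamma_k)=\infty$. This condition cannot be weakened for any admissible choice of $\{\mu_k\}$.

Indeed, regard $\mathbb C$ as a real Hilbert space, and let $A(x)=\mathrm ix$, $\operatorname{graph}B=\{0\}\times\mathbb C$ and $x^0\ne0$. Then $x^*=0$ and $y^k=0$. Equation (5) becomes $(1+\mathrm i\mu_k)x^{k+1}=(1-\gamma_k+\mathrm i\mu_k)x^k$, so that

$$|x^{k+1}|^2=\Big(1-\frac{\gamma_k(2-\gamma_k)}{1+\mu_k^2}\Big)|x^k|^2.$$

All factors lie in $(0,1]$, so $x^k\neq y^k$ for all $k$. If $\sum(2-\gamma_k)<\infty$, their product is positive and $x^k\not\to0$.

Hence the conclusion of [6, Theorem 1(b)] holds for all problems and starting points precisely when $\alpha>0$ or $\sum(2-\gamma_k)=\infty$. A related necessity result for fixed stepsizes is given in [16].
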